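\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\CR}{{\rm CR}}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dC}{d_{\rm C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Lognormal Approximation of Geometric Averages \\ of Large Positive Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a quantitative central limit theorem for the canonical geometric average of $n$ i.i.d.\ positive definite matrices of size $p$, with constants that do not depend on $p$. Under a second moment condition alone, the logarithm of the average is approximated by a linear statistic with an explicit dimension-free error of optimal order. For lognormal data with a well-conditioned covariance and bounded spread, the total variation distance between the average and its limiting lognormal distribution is shown to be at most a constant times $\sigma^2/n$, where $\sigma^2$ is the Fr\'echet variance. A matching lower bound holds when the spread is below a fixed level. At a constant spread in that range, the lognormal approximation is therefore valid if and only if $p=o(n)$, although the number of parameters is of order $p^2$. The results yield a confidence region for the geometric mean that remains valid with many more parameters than observations.
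\end{abstract}

%========================================================================
\section{Introduction}
\label{sec:intro}

The geometric average of $n$ i.i.d.\ positive numbers is approximately lognormal, because its logarithm is an arithmetic average. For positive definite (PD) matrices this reasoning breaks down. Their canonical geometric average, also called the Karcher or Cartan mean, is defined by a nonlinear equation, and its logarithm is not a sum. \citet[Theorem 2]{Schwartzman} showed that it is asymptotically lognormal all the same, with a covariance modified by the curvature of the set of PD matrices. That theorem keeps the size $p$ of the matrices fixed and has no error term. Since the mean has $q=p(p+1)/2$ free entries, it leaves open how many observations are needed before the approximation can be used. The purpose of this paper is to answer that question.

The first result holds for every distribution with a finite Fr\'echet variance $\sigma^2$. It bounds the distance between the normalized average and a normalized sum of i.i.d.\ matrices by $(15+6\rho)\rho\,\sigma/\sqrt n$. Here the spread $\rho$ is the root mean square of the largest absolute log-eigenvalue of a centered observation. No relation between $p$ and $n$ is required. For fixed $p$ this contains the theorem above, and in general it reduces the normal approximation of the geometric average to that of a sum.

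The second result concerns data that are themselves lognormal. When the spread and the condition number of the covariance are bounded, the total variation distance to the limiting lognormal distribution is $O(\sigma^2/n)$, uniformly in $p$. When the spread is below a fixed constant, the distance is exactly of order $\min(1,\sigma^2/n)$. In that range the average is asymptotically lognormal precisely when it is consistent in mean square. Since $\sigma^2$ is of order $p\rho^2$, the critical sample size is of order $\sqrt q$. By comparison, general results on the normal approximation of $q$-dimensional estimators typically ask for $n\gg q^2$ \citep{Portnoy}.

Earlier work falls mostly into two groups. The central limit theorem (CLT) for Fr\'echet means of \citet{BP2005} has been extended to non-identically distributed data \citep{KendallLe} and to less regular Fr\'echet functions \citep{Nakabayashi}, and has been worked out for Riemannian Gaussian distributions of PD matrices \citep{Said}. These results are asymptotic in a fixed dimension. On the other hand, \citet{LeGouic}, \citet{BrunelSerres} and \citet{Schotz} give dimension-free bounds on the size of the error, but no approximation to its distribution. Berry--Esseen bounds are available for general M-estimators \citep{ShaoZhang} and for Bures--Wasserstein barycenters \citep{Kroshnin}, with a dependence on the dimension. Closest to our lower bound is \citet{Pennec}, who expanded the covariance of the sample mean for concentrated distributions and found a factor $1-1/n$ in its curvature term. That factor turns out to determine the critical sample size. We know of no earlier dimension-free linearization of the canonical geometric average, nor of a total variation approximation to it in growing dimension.

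The proofs use several Schatten norms at once. The squared canonical distance is known to have a dimension-free third derivative in the Frobenius norm \citep{Hirai}, but for large matrices this loses a factor $\sqrt p$ in the remainder. The factor is recovered by means of the log-majorization of the canonical average by the log-Euclidean one \citep{HiaiPetz,HiaiLim}, which we rederive and also apply, in infinitesimal form, to the derivatives of the average. For the total variation bound we first condition on the residuals, which gives a nearly normal distribution with a random covariance. We then show that averaging over this covariance cancels its leading fluctuation.

Section \ref{sec:linear} presents the linear approximation. Section \ref{sec:lognormal} gives the upper and lower bounds for lognormal data and the resulting confidence region, and Section \ref{sec:discussion} discusses their scope. Appendix \ref{sec:aux} contains the auxiliary lemmas and Appendix \ref{sec:proofs} the proofs of the main results.

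%========================================================================
\section{The canonical geometric average and its linear approximation}
\label{sec:linear}

\subsection{The set of PD matrices}

Let $\Sym(p)$ and $\Sym^+(p)$ denote the real symmetric and the PD matrices of size $p$. We write $\|A\|_r$ for the Schatten $r$-norm, $|A|=\|A\|_2$ for the Frobenius norm and $\|A\|=\|A\|_\infty$ for the spectral norm. An orthonormal basis for $\langle A,B\rangle=\tr(AB)$ identifies $\Sym(p)$ with $\R^q$. Linear operators on $\Sym(p)$, such as covariances, then become $q\times q$ matrices. Their spectral, Frobenius and Schatten 4-norms are written $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_4$. A prime denotes transposition.

The canonical distance on $\Sym^+(p)$ is $\dC(P,X)=|\log(P^{-1/2}XP^{-1/2})|$. Let $X_1,\dots,X_n$ be i.i.d.\ with $\E\,\dC^2(I,X_1)<\infty$. Their canonical geometric mean $M$ and average $\mathring X$ minimize $\E\,\dC^2(P,X_1)$ and $\sum_i\dC^2(P,X_i)$, respectively. Put
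\[
Y_i=\log(M^{-1/2}X_iM^{-1/2}),\qquad \bar Y=\frac1n\sum_{i=1}^nY_i,\qquad
\hat\Theta=\log(M^{-1/2}\mathring XM^{-1/2}),
\]
and define
\[
\Psi(Y,\Theta)=\log\big(e^{-\Theta/2}e^Ye^{-\Theta/2}\big).
\]
Both minimizers are unique, are characterized by their first-order conditions, and are equivariant under congruence and inversion \citep[Sections 3.1--3.2]{Schwartzman}. In particular $\E Y_1=0$, and $\hat\Theta$ is the unique solution of
\begin{equation}
\label{eq:karcher}
\frac1n\sum_{i=1}^n\Psi(Y_i,\hat\Theta)=0 .
\end{equation}

Let $\Sigma$ be the covariance of $Y_1$. The bounds below involve the Fr\'echet variance, the spread and, when $\Sigma$ is nonsingular, its condition number:
\[
\sigma^2=\E|Y_1|^2=\tr\Sigma,\qquad \rho^2=\E\|Y_1\|^2,\qquad \kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma).
\]
Always $\rho^2\le\sigma^2\le p\rho^2$. If the eigenvalues of $M^{-1}X_1$ lie in a fixed compact subset of $(0,\infty)$, then $\rho$ is bounded whatever the value of $p$.

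\subsection{The expected Hessian}

Let $Y\ominus Y=Y\otimes I-I\otimes Y$, acting on matrices by $A\mapsto YA-AY$. If $f$ is an even function, then $f(Y\ominus Y)$ is a self-adjoint operator on $\Sym(p)$. In an eigenbasis of $Y$, with eigenvalues $y_1,\dots,y_p$, it multiplies the entry $(j,k)$ by $f(y_j-y_k)$. Define
\begin{equation}
\label{eq:K}
H(Y)=\phi(Y\ominus Y),\qquad \phi(x)=\frac x2\coth\frac x2,\qquad K=\E H(Y_1).
\end{equation}
The operator $H(Y)$ is the Riemannian Hessian at $I$ of $\frac12\dC^2(\cdot,e^Y)$. Its closed form is known; see for instance \citet{Rentmeesters}.

\citet{Schwartzman} writes $K$ as a power series. Since $\phi(x)=1+x^2/12-x^4/720+\cdots$ for $|x|<2\pi$, the quartic term printed in the arXiv version should carry a minus sign, and the series should be read as \eqref{eq:K} when eigenvalue gaps can exceed $2\pi$.

\subsection{A dimension-free central limit theorem}

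\begin{thm}
\label{thm:linear}
For all $p\ge1$, all $n\ge1$ and every distribution on $\Sym^+(p)$ with $\sigma<\infty$,
\begin{equation}
\label{eq:linear}
\E\,\big|\sqrt n\,\hat\Theta-\sqrt n\,K^{-1}\bar Y\big|\le(15+6\rho)\,\rho\,\frac{\sigma}{\sqrt n}.
\end{equation}
The order $\sigma/\sqrt n$ is optimal: there are absolute constants $c>0$ and $n_0$ such that, for each even $p$, some distribution with $\rho=1$ and $\sigma^2=p$ makes the left side at least $c\sigma/\sqrt n$ for all $n\ge n_0$.
\end{thm}

For fixed $p$, Theorem \ref{thm:linear} and the multivariate CLT give $\sqrt n\,\hat\Theta\Rightarrow N(0,K^{-1}\Sigma K^{-1})$. This is Theorem 2 of \citet{Schwartzman}, without its assumption of absolute continuity. As $\sigma$ is the root mean square of $|\sqrt n\,\bar Y|$, the bound says that for bounded spread the relative error is $O(n^{-1/2})$, however large $p$ is.

Any normal approximation for sums now carries over to the geometric average. For nonsingular $\Sigma$, define the standardized statistics
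\begin{equation}
\label{eq:ZG}
Z=\sqrt n\,\Sigma^{-1/2}K\hat\Theta,\qquad G=\sqrt n\,\Sigma^{-1/2}\bar Y .
\end{equation}
For a random vector $V$ in $\R^q$, let $\Delta(V)=\sup_t|\P(|V|^2\le t)-\P(\chi^2_q\le t)|$.

\begin{cor}
\label{cor:transfer}
Let $\Sigma$ be nonsingular and put $a=(15+6\rho)\rho$.
\begin{enumerate}
\item[(i)] $\Delta(Z)\le\Delta(G)+2\sqrt{a(1+\rho)}\,(\kappa q/n)^{1/4}$.
\item[(ii)] Suppose that $V=\Sigma^{-1/2}Y_1$ has a density and satisfies $\Var f(V)\le C_P\,\E|\nabla f(V)|^2$ for locally Lipschitz $f$. Then the Wasserstein distance of order one for the Frobenius norm satisfies
\[
W_1\big(\sqrt n\,\hat\Theta,\;N(0,K^{-1}\Sigma K^{-1})\big)\le\Big\{a+\sqrt{\kappa(C_P-1)}\Big\}\frac{\sigma}{\sqrt n}.
\]
\end{enumerate}
\end{cor}

%========================================================================
\section{The canonical geometric average of lognormal matrices}
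\label{sec:lognormal}

\subsection{The lognormal approximation in total variation}

A PD matrix $X$ is lognormal of Type II, written $X\sim LN_{II}(M,\Sigma)$, if $\log(M^{-1/2}XM^{-1/2})\sim N(0,\Sigma)$ \citep[Definition 2]{Schwartzman}. Its canonical geometric mean is $M$. For such data $G$ is exactly standard normal, so that any error in the CLT is due to curvature. Theorem \ref{thm:linear} gives $\E|Z-G|=O(p/\sqrt n)$ when $\rho$ and $\kappa$ are bounded. The distributions of $Z$ and $G$ are in fact much closer than this, and in a stronger sense. Let $\dTV$ denote the total variation distance, that is, the largest difference between the probabilities of a Borel set.

\begin{thm}
\label{thm:upper}
For all $\rho_0>0$ and $\kappa_0\ge1$ there is a constant $C$ with the following property. Let $p,n\ge2$, and let $X_1,\dots,X_n$ be i.i.d.\ $LN_{II}(M,\Sigma)$ with $\rho\le\rho_0$ and $\kappa\le\kappa_0$. Then
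\[
\dTV\Big(\mathring X,\;LN_{II}\big(M,K^{-1}\Sigma K^{-1}/n\big)\Big)\le C\,\frac{\sigma^2}{n}\le C\rho_0^2\,\frac pn .
\]
\end{thm}

For fixed $p$ the theorem covers every nonsingular $\Sigma$ and gives the rate $1/n$. For growing $p$, the basic example is $\Sigma=(s^2/p)I$ with $s$ fixed. Then $\kappa=1$, the spread is of order $s$, and $\sigma^2=s^2(p+1)/2$. This is the scaling at which the eigenvalues of $Y_1$ stay of order one, so that the curvature correction $K-I$ neither vanishes nor diverges.

\subsection{The critical sample size}

The error in Theorem \ref{thm:upper} is real, and it can be seen in the length of $Z$.

\begin{thm}
\label{thm:lower}
For every $\kappa_0\ge1$ there are $\rho_*>0$ and $c>0$ with the following property. Let $p,n\ge2$, and let $X_1,\dots,X_n$ be i.i.d.\ $LN_{II}(M,\Sigma)$ with $\rho\le\rho_*$ and $\kappa\le\kappa_0$. Then
\[
\sup_t\big\{\P(\chi^2_q\le t)-\P(|Z|^2\le t)\big\}\ge c\,\min\Big(1,\frac{\sigma^2}{n}\Big).
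\]
Consequently, the total variation distance in Theorem \ref{thm:upper} lies between two constant multiples of $\min(1,\sigma^2/n)$.
\end{thm}

The reason is that the average feels the Hessian of the residuals $Y_i-\bar Y$, whose covariance is $(1-1/n)\Sigma$ rather than $\Sigma$. This inflates $|Z|$ by a relative amount of order $\rho^2/n$. The natural relative fluctuation of $|Z|$ is only of order $1/p$, so the inflation becomes visible when $p\rho^2$ is comparable to $n$.

\begin{cor}
\label{cor:iff}
Along any sequence of models satisfying the assumptions of Theorem \ref{thm:lower} with the same $\kappa_0$, the following are equivalent:
\begin{enumerate}
\item[(i)] the total variation distance in Theorem \ref{thm:upper} tends to zero;
\item[(ii)] $\Delta(Z)\to0$;
\item[(iii)] $\sigma^2/n\to0$;
\item[(iv)] $\E\,\dC^2(\mathring X,M)\to0$.
\end{enumerate}
If $\rho$ is bounded away from zero, they are also equivalent to $p=o(n)$.
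\end{cor}

\subsection{A confidence region for the canonical geometric mean}

With $\mathring Y(P)=\log(P^{-1/2}\mathring XP^{-1/2})$, the Wald region for $M$ is
\begin{equation}
\label{eq:CR}
\CR_{n,\alpha}=\Big\{P\in\Sym^+(p):\;n\big|\hat\Sigma^{-1/2}\hat K\,\mathring Y(P)\big|^2\le\chi^2_{q,1-\alpha}\Big\}.
\end{equation}
If the true $\Sigma$ and $K$ are used, its coverage error is at most $C\sigma^2/n$ by Theorem \ref{thm:upper}. In the setting of Theorem \ref{thm:lower} it undercovers by order $\min(1,\sigma^2/n)$ at some level $\alpha$.

An unstructured sample covariance is singular for $q>n$, so a model for $\Sigma$ is needed in that range. Suppose that $\Sigma=\sigma^2\Sigma_0$, where $\Sigma_0$ is known and has trace one, as in the isotropic model $\Sigma_0=I/q$. Take
\[
\hat\sigma^2=\frac1n\sum_{i=1}^n\dC^2(\mathring X,X_i),\qquad \hat\Sigma=\hat\sigma^2\Sigma_0,
\]
and let $\hat K$ be the integral of $H$ against $N(0,\hat\Sigma)$.

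\begin{cor}
\label{cor:CR}
In this model, under the assumptions of Theorem \ref{thm:upper}, $\sup_\alpha|\P(M\in\CR_{n,\alpha})-(1-\alpha)|\to0$ whenever $p/n\to0$.
\end{cor}

%========================================================================
\section{Discussion}
\label{sec:discussion}

\subsection{Two thresholds}

Suppose that $\rho$ and $\kappa$ are bounded. For arbitrary distributions, the standardized geometric average can be replaced by a standardized sum as soon as $n\gg p^2$. For lognormal distributions, the whole limiting law is already accurate for $n\gg p$. Two facts account for the gain. Symmetry removes the bias of the average. Moreover, the randomness of the sample Hessian perturbs $Z$ by an amount of order $p/\sqrt n$, but affects its distribution only at second order.

\subsection{Scope of the results}

The total variation bound uses the independence of $\bar Y$ and the residuals, and is proved only for lognormal data. The lower bound is proved for spreads below a constant. This constant does not depend on $p$ or $n$, so the condition $p=o(n)$ cannot be weakened over the class in Theorem \ref{thm:upper}. We do not claim, however, that it is necessary at each larger spread. The behavior of the constants as $\rho_0\to\infty$, and the calibration of \eqref{eq:CR} with an unstructured covariance estimate, are not addressed here.

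%========================================================================
\appendix

\section{Auxiliary definitions and results}
\label{sec:aux}

\subsection{The Hessian along geodesics}

Put $r_j(x)=\{1+x^2/(2\pi j)^2\}^{-1}$ and $\psi(x)=\sinh(x/2)/(x/2)$. We use the classical expansions
\begin{equation}
\label{eq:euler}
\phi=1+2\sum_{j\ge1}(1-r_j),\qquad \frac1\psi=\prod_{j\ge1}r_j .
\end{equation}
For $0\le t\le1$ and $a=2\pi j$, we have $r_j(tx)-r_j(x)=(1-t^2)(x/a)^2r_j(x)r_j(tx)$, and $1-x^2\le r_j(x)r_j(tx)\le1$. Summing over $j$ gives
\begin{equation}
\label{eq:phi}
(1-t^2)\frac{x^2-x^4}{12}\le\phi(x)-\phi(tx)\le(1-t^2)\frac{x^2}{12},\qquad \phi(x)\ge\phi(tx).
\end{equation}
The function $\phi$ is $\frac12$-Lipschitz, and a Lipschitz function keeps its constant when applied to symmetric matrices in the Frobenius norm. Since $U\ominus U$ has squared Frobenius norm at most $2p|U|^2$,
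\begin{equation}
\label{eq:Hbasic}
I\preceq H(Y)\preceq(1+\|Y\|)I,\qquad \|H(Y)-H(\tilde Y)\|_\HS\le\sqrt{p/2}\;|Y-\tilde Y| .
\end{equation}

The next lemma uses the Fourier method for matrix norm inequalities \citep{BhatiaP}.

\begin{lem}
\label{lem:expand}
Let $\cH$ be an average of operators $H(Y)$ over a compact set of matrices $Y$. For all $A,\Theta\in\Sym(p)$ and $1\le r\le\infty$,
\[
\|\cH A\|_r\ge\|A\|_r,\qquad \|\psi(\Theta\ominus\Theta)A\|_r\ge\|A\|_r .
\]
\end{lem}

\begin{proof}
The identity
\[
r_j(Y\ominus Y)A=\int_\R e^{iuY}Ae^{-iuY}\,\pi j\,e^{-2\pi j|u|}\,du
\]
shows that $r_j(Y\ominus Y)$ is a contraction in every Schatten norm. The second claim follows from the product in \eqref{eq:euler}. By the series in \eqref{eq:euler}, $\cH$ is the limit of operators $(1+2N)I-2\sum_{j\le N}R_j$ in which each $R_j$ is a contraction. These map $A$ to a matrix of norm at least $(1+2N)\|A\|_r-2N\|A\|_r=\|A\|_r$.
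\end{proof}

\begin{lem}
\label{lem:flow}
The path $Y(t)=\Psi(Y,t\Theta)$ satisfies $\dot Y(t)=-H(Y(t))\Theta$, and
\begin{equation}
\label{eq:taylor}
|\Psi(Y,\Theta)-Y+H(Y)\Theta|\le(1+\|Y\|+\|\Theta\|)\,\|\Theta\|_4^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $X=e^{Y(t)}$, so that $\dot X=-\frac12(\Theta X+X\Theta)$. For $u\in\R$ put
\[
F_u=(I+e^{-u}X)^{-1},\qquad S_u(A)=\tfrac12\{F_uA(I-F_u)+(I-F_u)AF_u\}.
\]
Integrating entry by entry in an eigenbasis of $X$ gives
\[
Y(t)=\int_\R(1_{\{u>0\}}I-F_u)\,du,\qquad H(Y(t))A=\int_\R S_u(A)\,du .
\]
Since $e^{-u}XF_u=I-F_u$, the derivative in $t$ of $F_u$ is $\dot F_u=S_u(\Theta)$. This proves the differential equation. Differentiating once more,
\[
\ddot Y(t)=-\frac12\int_\R\big\{\dot F_u\Theta(I-2F_u)+(I-2F_u)\Theta\dot F_u\big\}\,du .
\]
By H\"older's inequality and $\|I-2F_u\|\le1$,
\[
|\ddot Y(t)|\le\|\Theta\|_4^2\int_\R\|F_u\|\,\|I-F_u\|\,du\le2(1+\|Y(t)\|)\,\|\Theta\|_4^2 .
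\]
The last step uses $\|F_u\|\,\|I-F_u\|\le\min(1,e^{\|Y(t)\|-|u|})$, which also justifies the differentiations. Finally $\|Y(t)\|\le\|Y\|+\|\Theta\|$ for $0\le t\le1$, and Taylor's formula gives \eqref{eq:taylor}.
\end{proof}

Integrating the differential equation turns \eqref{eq:karcher} into an exact linear relation,
\begin{equation}
\label{eq:exact}
\bar Y=\cH\hat\Theta,\qquad \cH=\frac1n\sum_{i=1}^n\int_0^1H\big(\Psi(Y_i,t\hat\Theta)\big)\,dt .
\end{equation}
Lemma \ref{lem:expand} therefore gives, for any data and $1\le r\le\infty$,
\begin{equation}
\label{eq:major}
\|\hat\Theta\|_r\le\|\bar Y\|_r .
\end{equation}
This inequality is also a consequence of the log-majorization of \citet{HiaiPetz}.

\subsection{Derivatives of the canonical geometric average}

For $\bY=(Y_1,\dots,Y_n)\in\Sym(p)^n$, let $\Phi(\bY)$ be the solution of \eqref{eq:karcher}. For $\bU\in\Sym(p)^n$ and $c>0$, define
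\[
[\bU]_2=\Big(\frac1n\sum_i|U_i|^2\Big)^{1/2},\qquad
[\bU]_\infty=\Big(\frac1n\sum_i\|U_i\|^8\Big)^{1/8},\qquad
\cE_c(\bY)=\frac1n\sum_ie^{c\|Y_i\|}.
\]
A single matrix $A$ is identified with $(A,\dots,A)$, so that $[A]_2=|A|$ and $[A]_\infty=\|A\|$.

\begin{lem}
\label{lem:deriv}
The map $\Phi$ is smooth. There are absolute constants $C$ and $\gamma\ge1$ such that, for $1\le k\le4$ and $r\in\{2,\infty\}$,
\[
\big\|D^k\Phi(\bY)[\bU^1,\dots,\bU^k]\big\|_r\le C\,\cE_\gamma(\bY)\,[\bU^1]_r\prod_{l=2}^k[\bU^l]_\infty .
\]
\end{lem}

\begin{proof}
We first bound the derivatives of $\Psi$. The power series of the exponential, and the formula $\log X=\int_0^\infty\{(1+t)^{-1}I-(X+tI)^{-1}\}\,dt$, bound the $r$-norms of $D^k\exp(Y)[U^1,\dots,U^k]$ and $D^k\log(X)[U^1,\dots,U^k]$ by $\|U^1\|_r\prod_{l\ge2}\|U^l\|$ times $e^{\|Y\|}$ and $(k-1)!\,\|X^{-1}\|^k$, respectively. For a pair $V=(U,A)$ write $\|V\|_r=\|U\|_r+\|A\|_r$. The chain and product rules then give, for $k\le4$,
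\begin{equation}
\label{eq:DPsi}
\big\|D^k\Psi(Y,\Theta)[V^1,\dots,V^k]\big\|_r\le Ce^{C(\|Y\|+\|\Theta\|)}\,\|V^1\|_r\prod_{l=2}^k\|V^l\|_\infty .
\end{equation}

Next let $\mathcal F(\bY,\Theta)=n^{-1}\sum_i\Psi(Y_i,\Theta)$. The derivative of $e^{-\Theta/2}$ in the direction $A$ is $-\frac12Ne^{-\Theta/2}$, where $N=\int_0^1e^{-u\Theta/2}Ae^{u\Theta/2}\,du$. The symmetric part of $N$ is $S=\psi(\Theta\ominus\Theta)A$; let $\Omega$ be its antisymmetric part. With $\Psi_i=\Psi(Y_i,\Theta)$, the derivative of $e^{\Psi_i}$ is
\[
-\tfrac12(Se^{\Psi_i}+e^{\Psi_i}S)-\tfrac12(\Omega e^{\Psi_i}-e^{\Psi_i}\Omega).
\]
By Lemma \ref{lem:flow} and the orthogonal equivariance of the logarithm, the derivative of $\Psi_i$ is $-H(\Psi_i)S-\frac12(\Omega\Psi_i-\Psi_i\Omega)$. At $\Theta=\Phi(\bY)$ the commutators sum to zero, and so
\begin{equation}
\label{eq:partial}
\partial_\Theta\mathcal F=-\Big\{\frac1n\sum_iH(\Psi_i)\Big\}\,\psi(\Theta\ominus\Theta).
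\end{equation}
By Lemma \ref{lem:expand}, this operator has an inverse that is a contraction in every Schatten norm. Smoothness of $\Phi$ follows from the implicit function theorem and uniqueness.

Now differentiate $\mathcal F(\bY,\Phi(\bY))=0$ in the directions $\bU^1,\dots,\bU^k$. This expresses $-\partial_\Theta\mathcal F\,D^k\Phi[\bU^1,\dots,\bU^k]$ as a bounded number of terms of the form $n^{-1}\sum_iD^j\Psi(Y_i,\Phi)[\cdots]$. Each argument is either $(U_i^l,0)$ or $(0,D^m\Phi[\cdots])$ with $m<k$, and each direction occurs exactly once in each term. Apply \eqref{eq:DPsi} with the $r$-norm on the argument containing $\bU^1$, and bound the lower derivatives of $\Phi$ by induction. For the average over $i$, use H\"older's inequality with exponent 2 for $\|U_i^1\|_r$, and exponent 8 for $e^{C\|Y_i\|}$ and for each of the at most three other factors $\|U_i^l\|$. The exponential factors combine into a single $\cE_\gamma$, because $\cE_c\ge1$, $\cE_c\cE_{\tilde c}\le\cE_{c+\tilde c}$, and $e^{c\|\Phi\|}\le e^{c\|\bar Y\|}\le\cE_c$ by \eqref{eq:major} and Jensen's inequality.
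\end{proof}

We write $\cE=\cE_\gamma$ from now on. Since $H(Y)=-\partial_\Theta\Psi(Y,0)$, the bound \eqref{eq:DPsi} also gives
\begin{equation}
\label{eq:Hop}
\|H(Y+U)-H(Y)\|_\op\le Ce^{C(\|Y\|+\|U\|)}\|U\| .
\end{equation}

\subsection{Two bounds on the total variation distance}

We use the following standard facts for a standard normal vector $\xi$ \citep[Chapters 3 and 5]{BLM}. The Poincar\'e inequality states that $\Var f(\xi)\le\E|\nabla f(\xi)|^2$. If $f$ is $\ell$-Lipschitz, then $\E e^{f-\E f}\le e^{\ell^2/2}$ and $\P(f-\E f>t)\le e^{-t^2/(2\ell^2)}$.

The first lemma is a finite-dimensional form of the change of variables of \citet{Ramer}.

\begin{lem}
\label{lem:shift}
Let $G\sim N(0,I_q)$. Let $u:\R^q\to\R^q$ be $C^1$, with $\|Du\|_\op\le\frac12$ on an open convex set $S$ and $\tau^2=\E|u(G)|^2+\E\|Du(G)\|_\HS^2<\infty$. Then
\[
\dTV(G+u(G),G)\le\P(G\notin S)+\tau+\tau^2 .
\]
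\end{lem}

\begin{proof}
The map $x\mapsto x+u(x)$ is injective on $S$, with positive Jacobian. Let
\[
\Lambda(x)=\det(I+Du(x))\exp\{-\langle x,u(x)\rangle-|u(x)|^2/2\}.
\]
For a Borel set $B$, a change of variables gives $\P(G\in B)\ge\E[1_S(G)\Lambda(G)1_B(G+u(G))]$. The distance is therefore at most $\P(G\notin S)+\E[1_S(1-\Lambda)_+]$. On $S$, the logarithmic series gives $\log\det(I+Du)\ge\tr Du-\|Du\|_\HS^2$. Hence
\[
1-\Lambda\le-\log\Lambda\le\{\langle x,u\rangle-\tr Du\}+|u|^2/2+\|Du\|_\HS^2 .
\]
By Gaussian integration by parts, the term in braces has second moment $\E|u|^2+\E\tr\{(Du)^2\}\le\tau^2$.
\end{proof}

The second lemma uses the $\chi^2$ method for mixtures \citep{Ingster}. It allows $\|A\|_\HS$ to be large, in which case the individual components of the mixture are far from $N(0,I)$.

\begin{lem}
\label{lem:mixture}
Let $A$ be a random symmetric $q\times q$ matrix with $I+A\succ0$. Suppose that $A$ is an $\ell$-Lipschitz function, in the norm $\|\cdot\|_\HS$, of a standard normal vector, and put
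\[
\tau^2=\|\E A\|_\HS^2+\E\|A\|_4^4+q\ell^4 .
\]
Then the mixture of the distributions $N(0,I+A)$ is within total variation distance $C\tau$ of $N(0,I)$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
We may assume $\tau\le1/16$. Then $\E\|A\|_4\le1/4$, and concentration gives
\[
\pi_0=\P(\|A\|_4>\tfrac12)\le e^{-1/(32\ell^2)}\le32\ell^2\le32\tau .
\]
Let $B$ be the Euclidean projection of $A$ onto the convex set of symmetric matrices with $\|\cdot\|_4\le\frac12$. It is again $\ell$-Lipschitz, and replacing $A$ by $B$ changes the mixture by at most $\pi_0$. Because $\|A\|_\HS\le q^{1/4}\|A\|_4$,
\[
\|\E B-\E A\|_\HS\le q^{1/4}(\E\|A\|_4^2)^{1/2}\pi_0^{1/2}\le6\tau .
\]
Thus $\mu=\E B$ has $\|\mu\|_\HS\le7\tau$. The variable $v=\|B\|_4^4$ is at most $1/16$ and has mean at most $\tau^2$, so $\E e^{v}\le1+2\tau^2$.

Let $(B^*,v^*)$ be an independent copy of $(B,v)$, and let $\chi^2$ be the chi-squared divergence of the new mixture from $N(0,I)$. A Gaussian integral gives
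\[
1+\chi^2=\E\det(I-BB^*)^{-1/2}\le\E\exp\big\{\tfrac12\tr(BB^*)+\tfrac14(v+v^*)\big\}.
\]
The inequality follows from the logarithmic series, as $\|BB^*\|_\op\le\frac14$ and $\|BB^*\|_\HS^2\le\sqrt{vv^*}$. By the Cauchy--Schwarz inequality, it suffices to show that $\E e^{\tr(BB^*)}\le e^{C\tau^2}$. Conditioning on $B^*$,
\[
\E e^{\tr(BB^*)}\le\E\exp\big\{\tr(\mu B^*)+\tfrac12\ell^2\|B^*\|_\HS^2\big\}.
\]
Here $\ell^2\|B^*\|_\HS^2\le\ell^2\sqrt{qv^*}\le(\tau^2+v^*)/2$, and $\E e^{2\tr(\mu B^*)}\le\exp\{2(1+\ell^2)\|\mu\|_\HS^2\}$. A second use of Cauchy--Schwarz gives the required bound. Hence $\chi^2\le C\tau^2$, and the total variation distance is at most $\frac12\sqrt{\chi^2}+\pi_0$.
\end{proof}

%========================================================================
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:linear}}

\subsubsection{The upper bound}

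Put $\hat H=n^{-1}\sum_iH(Y_i)$ and $m=n^{-1}\sum_i\|Y_i\|$. Averaging \eqref{eq:taylor} and using \eqref{eq:karcher} and \eqref{eq:major} gives $|\hat H\hat\Theta-\bar Y|\le(1+2m)\|\bar Y\|_4^2$. Since $\hat H\succeq I$,
\begin{equation}
\label{eq:split}
|\hat\Theta-K^{-1}\bar Y|\le|\hat H(\hat\Theta-K^{-1}\bar Y)|\le(1+2m)\|\bar Y\|_4^2+|(\hat H-K)K^{-1}\bar Y| .
\end{equation}

For the first term we use the smoothness of the Schatten 4-norm \citep{BCL}, in a form that is easy to check. If $g(t)=\tr(A+tB)^4$, then $g''\le12\sqrt g\,\|B\|_4^2$ by H\"older's inequality, so $(\sqrt g)''\le6\|B\|_4^2$. Hence $\|A+B\|_4^2$ is at most $\|A\|_4^2+3\|B\|_4^2$ plus a term linear in $B$. Adding the centered matrices $Y_i$ one at a time,
\[
\E\|\bar Y\|_4^2\le\frac3n\,\E\|Y_1\|_4^2\le\frac3n\,\E\big(\|Y_1\|\,|Y_1|\big)\le\frac{3\rho\sigma}{n}.
\]

For the second term put $\Xi_i=H(Y_i)-K$, so that
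\[
(\hat H-K)K^{-1}\bar Y=\frac1{n^2}\sum_{i,j}\Xi_iK^{-1}Y_j .
\]
By \eqref{eq:Hbasic}, $\|\Xi_i\|_\op\le\|Y_i\|+\rho$, so each term with $i=j$ has mean norm at most $2\rho\sigma$. For fixed $A$ we have $\E|\Xi_iA|^2\le\E|(H(Y_i)-I)A|^2\le\rho^2|A|^2$. Each term with $i\ne j$ thus has second moment at most $\rho^2\sigma^2$, and it is orthogonal to all other such terms except the one indexed by $(j,i)$. It follows that
\[
\E|(\hat H-K)K^{-1}\bar Y|\le(2+\sqrt2)\,\rho\sigma/n .
\]

We apply \eqref{eq:split} on the event $\{m\le\rho+1\}$. Its complement has probability at most $\rho^2/n$ by Chebyshev's inequality. There we use $|\hat\Theta-K^{-1}\bar Y|\le2|\bar Y|$, which contributes at most $2\rho\sigma/n$ by Cauchy--Schwarz. In total,
\[
\E|\hat\Theta-K^{-1}\bar Y|\le\{3(3+2\rho)+4+\sqrt2\}\,\rho\sigma/n\le(15+6\rho)\rho\sigma/n .
\]

\subsubsection{Optimality}

For $p=2$, let $Y_1$ be uniform on $\{\pm A_1,\pm A_2\}$, where
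\[
A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Since $\Psi(-Y,-\Theta)=-\Psi(Y,\Theta)$, the derivative $\partial_\Theta^2\Psi(Y_1,0)$ has mean zero. A second-order expansion of \eqref{eq:karcher} gives $\hat H\hat\Theta=\bar Y+o_{\P}(1/n)$, and so
\[
n(\hat\Theta-K^{-1}\bar Y)=-\sqrt n\,(\hat\pi-\tfrac12)\,K^{-1}\{H(A_1)-H(A_2)\}K^{-1}\sqrt n\,\bar Y+o_{\P}(1).
\]
Here $\hat\pi$ is the proportion of the $Y_i$ equal to $\pm A_1$. On the span of $A_1$ and $A_2$, the operator $K$ is a multiple of the identity and $H(A_1)-H(A_2)$ has eigenvalues $\pm(\phi(2)-1)\ne0$. The right side thus converges in distribution to a nonzero product of independent normal variables. By Fatou's lemma, $\liminf_n n\,\E|\hat\Theta-K^{-1}\bar Y|>0$.

Repeating the same block $p/2$ times along the diagonal multiplies both the error and $\sigma$ by $\sqrt{p/2}$, and leaves $\rho=1$. \qed

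\subsection{Proof of Theorem \ref{thm:upper}}

In this subsection, $C$ and $c$ are positive constants depending only on $\rho_0$ and $\kappa_0$.

\subsubsection{Separation of the average from the residuals}

Put
\[
s^2=p\,\lambda_{\max}(\Sigma),\qquad \eps=s^2/n,\qquad \delta=p\eps .
\]
Then $ps^2/(2\kappa)\le\sigma^2\le ps^2$. Hence $\delta$ is of the same order as $\sigma^2/n$, and $s\le\sqrt{2\kappa}\,\rho\le C$. The operator $T=\sqrt n\,\Sigma^{-1/2}$ satisfies $\|T\|_\op^2\le\kappa p/\eps$, and conjugation by $T$ increases Schatten norms by a factor at most $\sqrt\kappa$. The distance in the theorem equals $\dTV(Z,G)$, with $Z$ and $G\sim N(0,I_q)$ as in \eqref{eq:ZG}.

Write $y=\bar Y$ and $W_i=Y_i-y$. The residuals $\bW$ are independent of $y$ and take values in $\mathcal W=\{\bU:\sum_iU_i=0\}$. Let $\Gamma$ be an independent standard normal element of $\Sym(p)$. The standard estimate $\E\|\Gamma\|\le C\sqrt p$, Gaussian concentration and Jensen's inequality give the following. If $V$ is centered normal with covariance at most $(t^2/p)I$ and $t\le C$, then for fixed $k$ and $b$,
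\begin{equation}
\label{eq:moments}
\E\big(\|V\|^ke^{b\|V\|}\big)\le C_{k,b}\,t^k .
\end{equation}
This applies to $Y_i$ and $W_i$ with $t=s$, and to $y$ with $t=\sqrt\eps$. In particular $\|K\|_\op\le C$, $\E\,\cE(\bW)^4\le C$ and $\E\{\cE(\bW)[\bW]_\infty\}^2\le Cs^2$.

The covariance of $\bW$ is at most $(s^2/p)I$. Suppose that a smooth map $f:\mathcal W\to\Sym(p)$ satisfies $|Df(\bW)[\bU]|\le\Lambda(\bW)[\bU]_2$. The Poincar\'e inequality, applied to one coordinate and then summed over $q\le p^2$ coordinates, gives
\begin{equation}
\label{eq:poincare}
\Var\langle A,f(\bW)\rangle\le\frac\eps p\,|A|^2\,\E\Lambda^2,\qquad \E|f-\E f|^2\le\delta\,\E\Lambda^2 .
\end{equation}

Write $\Phi(y,\bW)=\Phi(y+W_1,\dots,y+W_n)$ and $H_W=n^{-1}\sum_iH(W_i)$. By \eqref{eq:karcher} and \eqref{eq:partial}, for $\bW\in\mathcal W$,
\[
\Phi(0,\bW)=0,\quad D_y\Phi(0,\bW)=H_W^{-1},\quad \Phi(y,0)=y,\quad \Phi(-y,-\bW)=-\Phi(y,\bW).
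\]
With $B_W=D_y^2\Phi(0,\bW)$, define the remainder $R=R(y,\bW)$ by
\begin{equation}
\label{eq:expansion}
\hat\Theta=\Phi(y,\bW)=H_W^{-1}y+\tfrac12B_W[y,y]+R .
\end{equation}

The bilinear map $B_W$ is odd in $\bW$, so it has mean zero. Lemma \ref{lem:deriv} with $k=3$ and \eqref{eq:poincare} give $\E|B_W[A,\tilde A]|^2\le C\delta\|A\|^2\|\tilde A\|^2$ for fixed $A$ and $\tilde A$. Using independence and \eqref{eq:moments},
\begin{equation}
\label{eq:B}
\frac p\eps\,\E|B_W[y,y]|^2\le C\delta^2,\qquad
\E\|B_W[y,\cdot]\|_\HS^2=\E|B_W[y,\Gamma]|^2\le C\delta\,\eps\,p=C\delta^2 .
\end{equation}

For the remainder, note that $\cE(ty+t'\bW)\le e^{\gamma\|y\|}\cE(\bW)$ for $t,t'\in[0,1]$. Also $D_y^3\Phi(\cdot,0)=0$, so $D_y^3\Phi(\cdot,\bW)$ is the integral of a fourth derivative along the segment from $0$ to $\bW$. Lemma \ref{lem:deriv} with $k=4$ and with $k=3$ gives, respectively,
\[
|R|\le Ce^{\gamma\|y\|}\cE(\bW)[\bW]_\infty\sqrt p\,\|y\|^3,\qquad
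\|D_yR\|_\op\le Ce^{\gamma\|y\|}\cE(\bW)\|y\|^2 .
\]
Therefore
\begin{equation}
\label{eq:R}
\frac p\eps\,\E|R|^2\le Cs^2\delta^2,\qquad \E\|D_yR\|_\HS^2\le Cq\eps^2\le C\delta^2 .
\end{equation}

\subsubsection{Removal of the nonlinear terms}

Recall that $G=Ty$. Put $J=TKH_W^{-1}T^{-1}$. Then $Z=J\{G+u(G)\}$, where for fixed $\bW$
\[
u(G)=TH_W\big(\tfrac12B_W[y,y]+R\big),\qquad Du(G)=TH_W\big(B_W[y,\cdot]+D_yR\big)T^{-1}.
\]

By Jensen's inequality $\cE(\bW)\le e^{\gamma\|y\|}\cE(\bY)\le\cE(\bY)^2$. Now $\cE(\bY)$ is an average of i.i.d.\ variables with mean at most $C$ and variance at most $\E(e^{\gamma\|Y_1\|}-1)^2\le Cs^2$. So for a suitable constant $C_1$, the event $\mathcal A=\{\cE(\bW)\le C_1\}$ has probability at least $1-C\eps$.

On $\mathcal A$ we have $\|H_W\|_\op\le C$. Lemma \ref{lem:deriv} with $k=2$ then gives
\[
\|Du(G)\|_\op\le C\|D_y\Phi(y,\bW)-D_y\Phi(0,\bW)\|_\op\le Ce^{\gamma\|y\|}\|y\| .
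\]
This is at most $\frac12$ on a convex set $\{\|y\|<c\}$, whose complement has probability at most $C\eps$. Apply Lemma \ref{lem:shift} conditionally on $\bW\in\mathcal A$, and average using \eqref{eq:B} and \eqref{eq:R}. We obtain
\begin{equation}
\label{eq:step1}
\dTV(Z,JG)\le C(\eps+\delta+\delta^2).
\end{equation}

\subsubsection{Averaging over the Hessian}

Given $\bW$, the vector $JG$ has distribution $N(0,I+A)$ with $A=JJ'-I$. We bound the three quantities in Lemma \ref{lem:mixture}. Since $H_W\succeq I$, we have $\|J\|_\op\le C$. The resolvent identity shows that $J$ and $A$ are $C$-Lipschitz functions of $H_W$ in every Schatten norm. At $H_W=K$ they equal $I$ and $0$.

First, by \eqref{eq:Hbasic}, $H_W$ is $\sqrt p$-Lipschitz from $[\cdot]_2$ to $\|\cdot\|_\HS$. In turn, $\bW$ is a linear image of a standard normal vector, with Lipschitz constant at most $\sqrt{\eps/p}$ into $[\cdot]_2$. Hence $\ell\le C\sqrt\eps$ and $q\ell^4\le C\delta^2$.

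Second, expand $\E\tr(\hat H-K)^4=n^{-4}\sum\E\tr(\Xi_i\Xi_j\Xi_k\Xi_l)$. At most $3n^2$ terms are nonzero, and each is at most $q\,\E\|\Xi_1\|_\op^4\le Cqs^4$. Moreover $\E\|\hat H-H_W\|_\op^4\le C\eps^2$ by \eqref{eq:Hop} and \eqref{eq:moments}. It follows that
\begin{equation}
\label{eq:four}
\E\|H_W-K\|_4^4+\E\|J-I\|_4^4+\E\|A\|_4^4\le Cq\eps^2\le C\delta^2 .
\end{equation}

Third, $W_1$ has the distribution of $\sqrt{1-1/n}\,Y_1$. Put $K_n=\E H_W=\E H(\sqrt{1-1/n}\,Y_1)$. By \eqref{eq:phi},
\begin{equation}
\label{eq:Kn}
0\preceq K-K_n\preceq C\eps I .
\end{equation}
We combine \eqref{eq:four} and \eqref{eq:Kn} with the identity
\[
KH_W^{-1}-I=(K-H_W)K^{-1}+(K-H_W)K^{-1}(K-H_W)H_W^{-1}.
\]
This shows that $L=\E J-I$ satisfies
\begin{equation}
\label{eq:L}
\|L\|_\HS\le C\|K-K_n\|_\HS+C\,\E\|H_W-K\|_4^2\le C\delta .
\end{equation}
Hence $\|\E A\|_\HS\le2\|L\|_\HS+\E\|J-I\|_4^2\le C\delta$.

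Lemma \ref{lem:mixture} now gives $\dTV(JG,G)\le C\delta$. Together with \eqref{eq:step1}, this proves the theorem when $\delta\le1$. For $\delta>1$ there is nothing to prove. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We keep the notation of the previous proof with $\rho_0=1$, so that constants depend only on $\kappa_0$. None of the estimates \eqref{eq:moments}--\eqref{eq:L} required $\delta\le1$. As $s\le\sqrt{2\kappa_0}\,\rho$, we can make $s$ as small as needed by the choice of $\rho_*\le1$.

\subsubsection{The radial drift}

Operator convexity of the inverse gives $\E H_W^{-1}\succeq K_n^{-1}$. With \eqref{eq:Kn} and $K_n\preceq CI$,
\[
\tr L=\tr(K\,\E H_W^{-1})-q\ge\tr\{(K-K_n)K_n^{-1}\}\ge c\,\tr(K-K_n).
\]
Let $x_{jk}$, $j<k$, be the differences between the eigenvalues of $Y_1$, and let $Y_1^0$ be the traceless part of $Y_1$. Then $\sum x_{jk}^2=p|Y_1^0|^2$, whose mean is at least $(q-1)s^2/\kappa$. The mean of $\sum x_{jk}^4$ is at most $Cqs^4$. By the lower bound in \eqref{eq:phi}, for small $s$,
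\begin{equation}
\label{eq:drift}
\tr L\ge\frac{c}{n}\,\E\sum_{j<k}(x_{jk}^2-x_{jk}^4)\ge c\,q\eps .
\end{equation}

\subsubsection{The radial fluctuation}

Let $\theta=G/|G|$ and $\zeta=\langle\theta,Z-G\rangle$, so that $|Z|\ge|G|+\zeta$. By \eqref{eq:expansion},
\[
\zeta=|G|\langle\theta,L\theta\rangle+\zeta_1+\zeta_2+\zeta_3,
\]
where
\[
\zeta_1=\langle\theta,(J-\E J)G\rangle,\qquad \zeta_2=\tfrac12\langle\theta,TKB_W[y,y]\rangle,\qquad \zeta_3=\langle\theta,TKR\rangle .
\]
Both $\zeta_1$ and $\zeta_2$ have conditional mean zero given $G$. By \eqref{eq:B} and \eqref{eq:R}, $\E\zeta_2^2\le C\delta^2$ and $\E\zeta_3^2\le Cs^2\delta^2$. The first term of $\zeta$ has second moment at most $\E|LG|^2\le C\delta^2$, by \eqref{eq:L}.

To bound $\zeta_1$, fix $y$ and let $f(\bW)=H_W^{-1}y=D_y\Phi(0,\bW)[y]$. This function is even on $\mathcal W$, so $Df(0)=0$. Lemma \ref{lem:deriv} with $k=3$ gives
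\[
|Df(\bW)[\bU]|\le C\,\cE(\bW)[\bW]_\infty\|y\|\,[\bU]_2 .
\]
Now $\zeta_1=\langle KT\theta,f-\E f\rangle$ and $|KT\theta|^2\le Cp/\eps$. The first inequality in \eqref{eq:poincare} yields $\E\zeta_1^2\le Cs^2\,\E\|y\|^2\le Cs^2\eps$. Altogether,
\begin{equation}
\label{eq:zeta}
\E\zeta^2\le C(\delta^2+s^2\delta).
\end{equation}

\subsubsection{A monotone test function}

For $\lambda\ge1$ let $h(r)=\arctan\{(r-\sqrt q)/\lambda\}$. Then $0<h'\le1/\lambda$ and $|h''|\le1/\lambda^2$. The event $\{q\le|G|^2\le q+\sqrt q\}$ has probability bounded below uniformly in $q$, so $\E\{|G|h'(|G|)\}\ge cp/\lambda$. The direction $\theta$ is uniform and independent of $|G|$, so $\E\langle\theta,L\theta\rangle=\tr L/q$. By monotonicity, Taylor's formula, \eqref{eq:drift} and \eqref{eq:zeta},
\begin{align*}
\E h(|Z|)-\E h(|G|)&\ge\frac{\tr L}{q}\,\E\{|G|h'(|G|)\}-\frac{\E|\zeta_3|}{\lambda}-\frac{\E\zeta^2}{2\lambda^2}\\
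&\ge(c_1-C_2s)\frac\delta\lambda-C_2\frac{\delta^2}{\lambda^2},
\end{align*}
for constants $c_1,C_2>0$. Choose $\rho_*$ so that $C_2s\le c_1/2$. Put $\delta_0=c_1/(4C_2)$ and $\lambda=\max(1,\delta/\delta_0)$. The last expression is then at least $(c_1/4)\min(\delta,\delta_0)$.

On the other hand,
\[
\E h(|Z|)-\E h(|G|)=\int_0^\infty h'(r)\{\P(|G|\le r)-\P(|Z|\le r)\}\,dr,
\]
which is at most $\pi$ times the supremum in the theorem. Since $\delta\ge\sigma^2/n$, the proof is complete. \qed

\subsection{Proofs of the corollaries}

\subsubsection{Corollary \ref{cor:transfer}}

We have $\|K\|_\op\le1+\rho$ and $\sigma^2\le\kappa q\,\lambda_{\min}(\Sigma)$. Theorem \ref{thm:linear} therefore gives $\E|Z-G|\le a(1+\rho)\sqrt{\kappa q/n}$. The density of $\chi_q$ is bounded by one, so $\Delta(Z)\le\Delta(G)+\eta+\E|Z-G|/\eta$ for every $\eta>0$. Optimizing in $\eta$ proves (i).

Theorem 4.1 of \citet{CFP} states that a normalized sum of $n$ i.i.d.\ centered isotropic vectors in $\R^q$, with a density and Poincar\'e constant $C_P$, is within Wasserstein distance $\sqrt{q(C_P-1)/n}$ of $N(0,I_q)$. Their distance is of order two, which dominates $W_1$. Apply this to $G$, multiply by $K^{-1}\Sigma^{1/2}$, and use $q\lambda_{\max}(\Sigma)\le\kappa\sigma^2$. Adding \eqref{eq:linear} proves (ii). \qed

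\subsubsection{Corollary \ref{cor:iff}}

Clearly (i) implies (ii). By Theorem \ref{thm:lower}, (ii) implies (iii), and by Theorem \ref{thm:upper}, (iii) implies (i).

For (iv), note that $\dC(\mathring X,M)=|\hat\Theta|$. By \eqref{eq:Hbasic}, \eqref{eq:exact} and \eqref{eq:major}, $|\hat\Theta|\le|\bar Y|\le(1+2m)|\hat\Theta|$. As $\bar Y$ is normal, $\E|\bar Y|^4\le3(\E|\bar Y|^2)^2$, and H\"older's inequality gives $(\E|\bar Y|)^2\ge\sigma^2/(3n)$. Hence
\[
\frac{\sigma^2}{3(1+2\rho)^2\,n}\le\E|\hat\Theta|^2\le\frac{\sigma^2}{n}.
\]
Finally, \eqref{eq:moments} gives $\rho\le Cs$, so $\sigma^2$ is of order $p\rho^2$. \qed

\subsubsection{Corollary \ref{cor:CR}}

By Lemma \ref{lem:flow} and $H(Y)Y=Y$, the function $t\mapsto n^{-1}\sum_i|\Psi(Y_i,t\hat\Theta)|^2$ has derivative $-2\langle\bar Y,\hat\Theta\rangle$ at zero and second derivative at least $2|\hat\Theta|^2$. Its value at $t=1$ is the minimum $\hat\sigma^2$, so
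\[
0\le\frac1n\sum_i|Y_i|^2-\hat\sigma^2\le2\langle\bar Y,\hat\Theta\rangle-|\hat\Theta|^2\le|\bar Y|^2 .
\]
Since $\Var|Y_1|^2=2\tr\Sigma^2\le2\kappa\sigma^4/q$, the relative error $w=\hat\sigma^2/\sigma^2-1$ satisfies $\E|w|\le1/n+\sqrt{2\kappa/(nq)}$.

By \eqref{eq:phi}, $\|\hat K-K\|_\op\le C|w|$. Hence $\hat Z=\sqrt n\,\hat\Sigma^{-1/2}\hat K\hat\Theta$ satisfies $|\hat Z-Z|\le C|w|\,|Z|$ whenever $|w|\le\frac12$. Theorem \ref{thm:upper} gives $\Delta(Z)\to0$ and $|Z|=O_{\P}(\sqrt q)$. Therefore
\[
|\hat Z-Z|=O_{\P}(p/n+n^{-1/2})=o_{\P}(1).
\]
As the density of $\chi_q$ is bounded uniformly in $q$, it follows that $\Delta(\hat Z)\to0$. \qed

%========================================================================
\begin{thebibliography}{99}

\bibitem[Ball et al.(1994)]{BCL}
Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 463--482.

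\bibitem[Bhatia and Parthasarathy(2000)]{BhatiaP}
Bhatia, R. and Parthasarathy, K. R. (2000). Positive definite functions and operator inequalities. \emph{Bull. London Math. Soc.} 32, 214--228.

\bibitem[Bhattacharya and Patrangenaru(2005)]{BP2005}
Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.} 33, 1225--1259.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Brunel and Serres(2025)]{BrunelSerres}
Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

\bibitem[Courtade et al.(2019)]{CFP}
Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 777--790.

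\bibitem[Hiai and Lim(2016)]{HiaiLim}
Hiai, F. and Lim, Y. (2016). Log-majorization and Lie--Trotter formula for the Cartan barycenter on probability measure spaces. arXiv:1609.08909.

\bibitem[Hiai and Petz(2012)]{HiaiPetz}
Hiai, F. and Petz, D. (2012). Riemannian metrics on positive definite matrices related to means II. \emph{Linear Algebra Appl.} 436, 2117--2136.

\bibitem[Hirai et al.(2023)]{Hirai}
Hirai, H., Nieuwboer, H. and Walter, M. (2023). Interior-point methods on manifolds: theory and applications. arXiv:2303.04771.

\bibitem[Ingster and Suslina(2003)]{Ingster}
Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Kendall and Le(2011)]{KendallLe}
Kendall, W. S. and Le, H. (2011). Limit theorems for empirical Fr\'echet means of independent and non-identically distributed manifold-valued random variables. \emph{Braz. J. Probab. Stat.} 25, 323--352.

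\bibitem[Kroshnin et al.(2021)]{Kroshnin}
Kroshnin, A., Spokoiny, V. and Suvorikova, A. (2021). Statistical inference for Bures--Wasserstein barycenters. \emph{Ann. Appl. Probab.} 31, 1264--1298.

\bibitem[Le Gouic et al.(2023)]{LeGouic}
Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25, 2229--2250.

\bibitem[Nakabayashi(2026)]{Nakabayashi}
Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means. arXiv:2610.28301.

\bibitem[Pennec(2019)]{Pennec}
Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

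\bibitem[Ramer(1974)]{Ramer}
Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.} 15, 166--187.

\bibitem[Rentmeesters and Absil(2011)]{Rentmeesters}
Rentmeesters, Q. and Absil, P.-A. (2011). Algorithm comparison for Karcher mean computation of rotation matrices and diffusion tensors. In \emph{Proceedings of EUSIPCO 2011}.

\bibitem[Said et al.(2017)]{Said}
Said, S., Bombrun, L., Berthoumieu, Y. and Manton, J. H. (2017). Riemannian Gaussian distributions on the space of symmetric positive definite matrices. \emph{IEEE Trans. Inform. Theory} 63, 2153--2170.

\bibitem[Sch\"otz(2026)]{Schotz}
Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.

\bibitem[Schwartzman(2014)]{Schwartzman}
Schwartzman, A. (2014). Lognormal distributions and geometric averages of positive definite matrices. arXiv:1407.6383.

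\bibitem[Shao and Zhang(2022)]{ShaoZhang}
Shao, Q.-M. and Zhang, Z.-S. (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28, 1548--1576.

\end{thebibliography}

\end{document}
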